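# Skipped periods in dynamic fixed effects logit models only with time effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a rank condition, five consecutive periods point-identify the dynamic fixed effects logit models only with time dummies and only with time trends. This paper studies panels that record the outcome every $m$th period. For every $m\ge2$, almost all parameter values, and all fixed effect distributions with enough support points, five waves identify neither model. No fixed number of waves works for all $m$. With time dummies and both initial states present, the number of waves needed for generic point-identification is $\log_2m+\log_2\log_2m+O(1)$ as $m\to\infty$. That many waves generically permit root-$N$ estimation of state dependence and of all differenced dummies, including those of the skipped periods. Without time effects, nonzero state dependence of known sign needs exactly $2m+2$ waves when the fixed effects have enough support points.

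## 1 INTRODUCTION

Kitazawa (2026) obtains linear root-$N$ consistent estimators for dynamic fixed effects logit models only with time effects, using five consecutive periods and a rank condition. Many surveys, however, record an outcome less often than it changes. We ask how far his result extends when the waves are $m$ periods apart.

It does not extend even to $m=2$. At almost all parameter values, five such waves give no moment condition. If the fixed effects have enough support points, the full likelihood does not identify the parameters locally either. We then prove lower bounds on the number of waves that grow with $m$. For time dummies and large $m$, the bound is attained generically to within five waves.

We also treat the model without time effects, which needs exponentially more waves. Unknown time dummies are usually regarded as an obstacle to identification, but here they help.

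The moment conditions of Kitazawa (2022) use consecutive periods. Those of Honoré and Weidner (2024, section 2.3 of the arXiv version) tolerate gaps, but need three pairs of adjacent periods. Our panels contain no such pair. For complete panels, Kruiniger (2020), Dobronyi, Gu, Kim and Russell (2026), and Dano (2023) count the moment conditions. We borrow the representation of the likelihood by rational functions from this literature, and the attention to poles from Dano. Deducing the existence of moment conditions from a dimension count is also familiar (Bonhomme, 2012; Dano, Honoré and Weidner, 2025). Our lower bounds require the converse.

Sasaki and Xin (2017) and Millimet and McDonough (2017) study gaps in linear dynamic panels, and Chen, Myers and Hu (2020) study estimation with binary outcomes. We know of no earlier result on how many waves identify the logit parameters when fixed effects are unrestricted and no adjacent periods are observed.

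Section 2 states the results and section 3 discusses their limits. The proofs are in the appendices.

## 2 REQUIRED NUMBERS OF WAVES

We observe $N$ independent and identically distributed individuals and suppress their subscript. For $1\le t\le T=mK$,

$$
\Pr(y_t=1\mid\eta,y_0,\dots,y_{t-1})=\frac{g^{y_{t-1}}a_tx}{1+g^{y_{t-1}}a_tx},\qquad x=e^{\eta},\quad g=e^{\gamma},\quad a_t=e^{TD_t}.
$$

Only the $K+1$ *waves* $z_k=y_{km}$, $0\le k\le K$, are recorded. Both initial states occur with positive probability. The distribution $\mu_s$ of the fixed effect $\eta\in\mathbb R$ given $z_0=s$ is unrestricted. We call the fixed effects *rich* if $\mu_0$ and $\mu_1$ each have at least $2T$ support points, as all continuous distributions do.

Block $k$ consists of the periods $(k-1)m<t\le km$, and $Q_k$ is its transition matrix given $x$. Let $\theta$ denote the parameters. The data reveal $P=(P^0,P^1)$, where

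$$
P^s=\int f^s\,d\mu_s,\qquad f^s_z(x;\theta)=\prod_{k=1}^KQ_k(z_{k-1},z_k),\quad z_0=s,\quad z\in\{0,1\}^K .
$$

For a vector $v$ of rational functions of $x$, let $\langle v\rangle$ be the complex span of its values. Its dimension is the number of linearly independent entries of $v$. Put $L^s_\theta=\langle f^s\rangle$. The moment functions free of the fixed effect are the linear forms vanishing on $L^s_\theta$. The model is *saturated* at $\theta$ if only the zero form does so, that is, if $L^0_\theta=L^1_\theta=\mathbb C^{2^K}$.

**Lemma 1.** *(a) $\dim L^s_\theta\le2T$. For positive $g$ and $a_t$, the values of $f^s$ at any $2T$ distinct positive points span $L^s_\theta$.*

*(b) Suppose that $L^s_{\theta'}\subseteq L^s_\theta$ for both $s$ and all $\theta'$ in the model, as holds under saturation. If the fixed effects are rich, the identified set contains a neighborhood of the true value $\theta$.*

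### 2.1 Model with time dummies

Normalize $a_1=1$, so that $\theta=(g,a_2,\dots,a_T)$.

**Theorem 1.** *Suppose that either (a) $K\le4$ and $m\ge2$, or (b) $2mK\ge2^K+3K(K+1)$. Then the model is saturated at almost every $\theta$. At such $\theta$, no component of $\theta$ is point-identified if the fixed effects are rich.*

By Lemma 1(a), moment conditions exist whenever $2mK<2^K$. Thus (b) locates the spacing at which they disappear as $2^{K-1}/K+O(K)$.

Let $K_m$ be the least positive integer with $2^{K_m}>2mK_m$. The next result shows that the lower bound is nearly attained.

**Theorem 2.** *There is an $m_0$ such that the following holds for $m\ge m_0$ and $K=K_m+4$. There is a rational map $\Psi$ such that, for almost every $\theta$ and a weakly open and dense set of $(\mu_0,\mu_1)$, $\theta$ is globally point-identified and $\theta=\Psi(P)$.*

At these parameters and distributions, substituting sample frequencies into $\Psi$ gives a root-$N$ consistent and asymptotically normal estimator, by the delta method.

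Let $W(m)$ be the least number of waves that identifies $\gamma$ in the generic sense of Theorem 2. At $K=K_m-2$ we have $2^K\le m(K+1)$, so Theorem 1(b) applies for large $m$. Rich distributions are dense. Hence, for large $m$,

$$
K_m\le W(m)\le K_m+5,\qquad\text{and so}\qquad W(m)=\log_2m+\log_2\log_2m+O(1).
$$

### 2.2 Model with time trends

Here $TD_t=\varphi t$. Trends form a null set among time dummies, so Theorem 1 does not cover them.

**Theorem 3.** *Suppose that either (a) $K\le4$ and $m\ge2$, or (b) $m\ge8^K$. Then the model is saturated at almost every $(\gamma,\varphi)$. At such values, neither parameter is point-identified if the fixed effects are rich.*

### 2.3 Model without time effects

**Theorem 4.** *Suppose it is known that $TD_t=0$ for all $t$, and let the true $\gamma$ be nonzero.*

*(a) With at most $2m+1$ waves and rich fixed effects, the identified set contains a neighborhood of $\gamma$.*

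*(b) With $2m+2$ waves, $\gamma$ is point-identified for all $(\mu_0,\mu_1)$, provided that $m$ is odd or the sign of $\gamma$ is known.*

*(c) With $2m+3$ waves, $\gamma$ is point-identified whenever $\mu_0$ has at least three support points.*

For $m=1$, part (b) gives the four periods of Chamberlain (1985).

## 3 DISCUSSION AND CONCLUSION

In Kitazawa's five-period result, "consecutive" cannot be weakened to "equally spaced" for any spacing above one. With generic time dummies, the price of skipping periods is logarithmic in the spacing. Without time effects it is linear.

The difference has a simple source. Without time effects, histories with equal transition counts are equally likely, so the data carry only $O(K^2)$ distinct numbers. Time effects separate all $2^K$ histories, while the fixed effects absorb at most $2mK$ dimensions per initial state.

Several limits should be noted. The lower bounds do not measure the size of the identified sets. Theorem 2 is asymptotic in $m$: its proof needs a very large $m_0$, and it establishes the existence of $\Psi$ without giving a practical formula. For time trends we prove no upper bound.

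**Postscript:** Some condition on the fixed effects is unavoidable in Theorem 2. Let $\eta$ be a given constant and $m\ge2$. For $g\ne1$, the Jacobian of $(\det Q_1,Q_1(0,1))$ in the unnormalized $(a_1,a_m)$ is triangular and nonsingular at $a_1=0$, by (1) below. It is therefore nonsingular almost everywhere, and the same holds in every block. Thus, at almost every $\theta$, the dummies can offset a small change in $\gamma$, however many waves are observed.

## APPENDICES

### A Preliminaries

Given $x$ and an earlier state, the probability $\pi_t$ that $y_t=1$ satisfies

$$
\pi_t=\frac{a_tx}{1+a_tx}+\lambda_t\pi_{t-1},\qquad
\lambda_t=\frac{(g-1)a_tx}{(1+a_tx)(1+ga_tx)},\qquad
\det Q_k=\prod_{t\in\text{block }k}\lambda_t. \tag{1}
$$

These formulas make sense for complex parameters, including $a_t=0$. Ranks are determined by minors that are polynomial in the parameters. Hence a lower bound on a rank, obtained at one complex value or in a limit, holds outside a proper algebraic set, and so at almost all positive values. A common factor in the $a_t$ is absorbed by $x$, so we drop the normalization when convenient.

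*Proof of Lemma 1.* (a) The entries of $f^s$ have the common denominator $(1+g^sa_1x)\prod_{t\ge2}(1+a_tx)(1+ga_tx)$, with numerators of degree at most $2T-1$.

(b) We use a reweighting argument of the kind in Chamberlain (2010). Choose small disjoint intervals $I_j$ around $2T$ support points of $\mu_s$, so that the vectors $\int_{I_j}f^s(x;\theta)\,d\mu_s$ span $L^s_\theta$. They still span it when $\theta$ is replaced by a nearby $\theta'$. The small vector $P^s-\int f^s(x;\theta')\,d\mu_s\in L^s_\theta$ is then a combination of the perturbed vectors, with small real coefficients $c_j$. Multiplying $\mu_s$ by $1+c_j$ on $I_j$ gives a positive measure that produces $P^s$ at $\theta'$. Its mass is one because the entries of $f^s$ sum to one. ∎

### B Five waves: Theorems 1(a) and 3(a)

By marginalization and appendix A, it suffices to treat $K=4$ and trends. Write $b_t=1/a_t=q^t$.

**Reduction.** As $g\to\infty$ with $x$ fixed, $Q_k(1,1)\to1$ and

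$$
Q_k(0,0)\to E_k=\prod_t\frac{b_t}{x+b_t},\qquad
gQ_k(1,0)\to R_k=\sum_t\frac{b_t}{x}\prod_{j>t}\frac{b_j}{x+b_j},
$$

with all indices in block $k$. Thus $g^{D(z)}f^s_z$ converges, where $D(z)$ counts the moves from 1 to 0 in $(s,z)$.

We claim that, for both $s$ and all but finitely many $q$, the eight limits with $z_4=1$ are linearly independent. Granting this, fix $q$ such that the claim holds at $q$ and $1/q$.

If the entries of $f^s$ were dependent for every $g$, there would be polynomials $c_z(g)$, not all zero, with $\sum_zc_z(g)f^s_z\equiv0$. Put

$$
M_j=\max\{\deg c_z-D(z):z_4=j\},\qquad \deg0=-\infty .
$$

Then $M_1\le M_0$, since otherwise division by $g^{M_1}$ and passage to the limit would contradict the claim.

Interchanging the labels 0 and 1 preserves the model, with $(x,q)$ replaced by $(1/(gx),1/q)$. It replaces $D(z)$ by the number of moves from 0 to 1, which is $D(z)+z_4-s$. The same argument now gives $M_0\le M_1-1$, a contradiction.

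To prove the claim, put $\rho=R_1$ if $s=1$ and $\rho=E_1/(1-E_1)$ if $s=0$. Up to a common factor, the eight limits are $1$ and

$$
\begin{aligned}
F_1&=\rho(1-E_2), & F_2&=\rho E_2(1-E_3),\\
F_3&=\rho E_2E_3(1-E_4), & F_4&=\rho(1-E_2)R_3(1-E_4),\\
F_5&=R_2(1-E_3), & F_6&=R_2E_3(1-E_4),\qquad F_7=R_3(1-E_4).
\end{aligned}
$$

All $F_i$ vanish at infinity, so we need only show that they are independent.

**The case $m\ge3$.** Set $x=b_{m-2+s}X$ and let $q\to0$. After multiplication by suitable powers of $q$, we have $\rho\to X^{-2}/(1+X)$ and, for $k\ge2$, $E_k\to X^{-m}$ and $R_k\to X^{-1}$. (In $R_1$, the term $t=1$ dominates.) Without rescaling, $E_k\to0$. For $k=2,3$,

$$
xR_k(1-E_{k+1})/b_{km}=1+(1+o(1))\,b_{km-1}/x .
$$

Replace $F_5$ by $F_5/b_{2m}-F_7/b_{3m}$ and multiply all seven functions by $1+X$. Their rescaled limits are

$$
X^{-2},\quad X^{-m-2},\quad X^{-2m-2},\quad X^{-3},\quad X^{-1}+X^{-2},\quad X^{-m}+X^{-m-1},\quad 1+X^{-1}.
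$$

These are independent for $m\ge3$.

**The case $m=2$.** Take $q=\omega=e^{2\pi i/3}$. Write $A,B,C$ for $x+1,\ x+\omega,\ x+\omega^2$, and $\bar A,\bar B,\bar C$ for $x-1,\ x-\omega,\ x-\omega^2$. A block with values $(b,b')$ has

$$
1-E=\frac{x(x+b+b')}{(x+b)(x+b')},\qquad R=\frac{b'(x+b+b')}{x(x+b')}.
$$

Up to nonzero constants, the functions $(ABC)^2F_i$ are therefore

$$
x\rho\,ABC^2\bar C,\quad x\rho\,BC\bar B,\quad x\rho\,\bar A,\quad x\rho\,C\bar A\bar B\bar C,\quad ABC\bar B\bar C,\quad A\bar A\bar C,\quad ABC\bar A\bar B .
$$

Here $x\rho$ is a constant multiple of $\bar A/C$ if $s=1$, and of $1/\bar A$ if $s=0$. Consider a relation with coefficients $c_1,\dots,c_7$.

For $s=1$, the pole at $C=0$ gives $c_3=0$, and evaluation at $x=1$ gives $c_5=0$. Dividing by $\bar A$ leaves

$$
(x^3+1)(c_1\bar C+c_7\bar B)+c_2(x^2-\omega^2)+c_4(x^3-1)+c_6A\bar C=0 .
$$

The coefficients of $x^4$, $x$ and $x^2$ give in turn $c_1+c_7=0$, $c_6=0$ and $c_2=0$. The other two coefficients give $c_4=c_1=c_7=0$.

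For $s=0$, multiply the seven functions by $\bar A$ and call the resulting monic polynomials $G_i$. Then $G_1,G_5,G_7$ are multiples of $x^3+1$. Evaluation at $-\omega^2,-\omega,-1$ shows that $G_2,G_3,G_4$ are independent modulo $x^3+1$. Expansion gives

$$
2G_6-2(1-\omega)G_2+4(1-\omega^2)G_3+G_4=3(x^3+1)(x+\omega-1).
$$

Any relation therefore reduces to one among

$$
x+\omega-1,\qquad x^2-\omega,\qquad x^3-1,\qquad (x-1)^2(x-\omega).
$$

The first three are independent. The linear functional sending $(1,x,x^2,x^3)$ to $(1,1-\omega,\omega,1)$ annihilates them, and takes the value $5+\omega\ne0$ on the fourth. ∎

### C Time trends with wide spacing: Theorem 3(b)

Fix $g\ne1$ and put $a_t=q^{m-t}$. Define the formal series $p(x)=\sum_{n\ge1}c_nx^n$ by

$$
p(x)=\frac{x}{1+x}+\frac{(g-1)x}{(1+x)(1+gx)}\,p(qx).
$$

By induction, $c_n$ is a polynomial in $q$ of degree exactly $\binom n2$. By (1), $Q_k(s,1)\equiv p(\tau^{k-1}x)$ modulo $x^m$ for both $s$, where $\tau=q^{-m}$. Modulo $x^m$, the entries of $f^s$ thus span the same space as the products $\prod_{k\in S}p(\tau^{k-1}x)$, $S\subseteq\{1,\dots,K\}$.

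First treat $\tau$ as an indeterminate and put $d=2^K$. We claim that the span of these products over $\mathbb C(q,\tau)$ has a basis $v_i=x^i+O(x^d)$, $0\le i<d$, with coefficients regular at $\tau=0$. This is trivial for $K=0$.

Given such a basis, the span for $K+1$ is generated by $\tau^{-i}v_i(\tau x)$ and $p(x)\tau^{-i}v_i(\tau x)$. At $\tau=0$ these become $x^i$ and $x^ip(x)$. Their first $2d$ coefficients have determinant $\det(c_{d+i-j})_{0\le i,j<d}$. It is nonzero because the order-reversing permutation alone contributes the highest power of $q$. Inverting the coefficient matrix proves the claim.

Hence the first $2^K$ coefficients of the products have a nonzero determinant in $\mathbb C[q,\tau]$. Its degree in $q$ is at most $\sum_{n<2^K}\binom n2<8^K\le m$. The substitution $\tau=q^{-m}$ therefore keeps its monomials distinct. Since $2^K\le m$, the entries of $f^s$ are independent for all but finitely many $q$. ∎

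### D Dimension bounds for time dummies: Theorem 1(b)

Fix $g>0$ with $g\ne1$. A *chain of length $n$* is the function $\pi_n$ in (1) with $\pi_0=0$. Setting a dummy to zero erases the earlier periods, so a chain specializes to any shorter chain. By (1), a generic chain of length $n\ge1$ has degree $2n-1$. Its poles are simple and lie at $-1/a_1$ and at $-1/a_t,\ -1/(ga_t)$ for $t\ge2$.

Take chains $p_1,\dots,p_K$ with separate dummies and lengths $\mathbf n=(n_1,\dots,n_K)$, and put $F=\bigotimes_k(1,p_k)$. Let $d_2(\mathbf n)$ be the generic dimension of $\langle F\rangle$. Let $d_3(\mathbf n)$ be the dimension of the Zariski closure of the union of the spaces $\langle F\rangle$ over all dummies. Both are nondecreasing in $\mathbf n$.

Setting the first dummy of every block to zero turns $f^s$ into $\bigotimes_k(1-p_k,p_k)$ with all $n_k=m-1$. We call this the *decoupled* model. It differs from $F$ by an invertible linear map.

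**Lemma 2.** *Let $\mathbf n^+$ arise by lengthening chain $k$ by $\ell$ periods, and $\mathbf n_{-k}$ by deleting it. For $j=2,3$,*

$$
d_j(\mathbf n^+)\ge\min\{d_j(\mathbf n)+j\max(\ell-2,0),\ 2d_2(\mathbf n_{-k})\}.
$$

*Proof.* We may assume $\ell\ge3$. Put the new periods in front of chain $k$, and give the last of them the dummy $\varepsilon$. Let $v$ be $F$ with its $k$th factor replaced by $(0,1)$.

Each of the $\ell-2$ interior new periods creates poles $\xi_t$ and $\xi_t/g$, where $\xi_t$ can be chosen generically. Taking residues shows that the new span contains $v(\xi_t)$ and $v(\xi_t/g)$. These vectors do not depend on $\varepsilon$, and the new $F$ tends to the old one as $\varepsilon\to0$. Consequently, the space

$$
\langle F\rangle+\sum_t\operatorname{span}\{v(\xi_t),v(\xi_t/g)\}
$$

has dimension at most $d_2(\mathbf n^+)$ and lies in the closure defining $d_3(\mathbf n^+)$.

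For $j=2$, put $M=\langle F\rangle$. For $j=3$, parametrize the old union by linear combinations of values of $F$, and let $M\supseteq\langle F\rangle$ be the image of the differential at a generic point. Add $\sum_t\{c_tv(\xi_t)+c_t'v(\xi_t/g)\}$ to this parametrization. In its Jacobian, set $c'_t=0$, divide the $\xi_t$ column by $c_t$, and let $c_t\to0$. In both cases, $d_j(\mathbf n^+)$ is at least the dimension spanned by $M$ and, for each $t$, the first $j$ of

$$
v(\xi_t),\qquad v(\xi_t/g),\qquad \frac{dv}{dx}(\xi_t).
$$

Suppose $\langle v\rangle$ has dimension $r$ modulo a given subspace. For generic $\xi_t$, the first $\min(r,3)$ of these vectors are independent modulo that subspace. To see this, choose quotient coordinates of $v$ with distinct orders $\nu_i$ at zero. The leading coefficient of the relevant determinant is then a nonzero multiple of a leading minor of the matrix with rows $(1,g^{-\nu_i},\nu_i)$. This minor is nonzero because $g^{-\nu}$ is strictly monotone and strictly convex in $\nu$.

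Each $t$ therefore adds $j$ dimensions until $\langle v\rangle$ is exhausted. Finally, $\langle F\rangle+\langle v\rangle$ is the tensor product of $\mathbb C^2$ with the span for the other chains, so it has dimension $2d_2(\mathbf n_{-k})$. ∎

Write $d_j(K,n)$ when all $K$ chains have length $n$, and put $e_K=K(3K+1)$.

**Lemma 3.** *(a) $d_2(K,n)\ge\min\{2^K,\ 2Kn-e_K\}$.*

*(b) If $K\ge10$ and $2(K-1)n\le2^{K-1}$, then $d_3(K,n)\ge3Kn-O(K^2)$, with an absolute constant.*

*Proof.* (a) The case $K=1$ is immediate. For $K\ge2$ and $n'\le n$, start from the lengths $(n',\dots,n',0)$ and lengthen every chain to $n$, the last one first. Lemma 2 gives

$$
d_2(K,n)\ge\min\{d_2(K-1,n')+2Kn-2(K-1)n'-4K,\ \ 2d_2(K-1,n')\}.
$$

If some $n'\le n$ satisfies $2(K-1)n'-e_{K-1}\ge2^{K-1}$, take the least one. By induction, the second term is $2^K$. The first is at least $2Kn-e_{K-1}-6K+2=2Kn-e_K$.

Otherwise take $n'=n$. The first term is again at least $2Kn-e_K$. The second is at least $2(K-1)(2n-3K+2)$, which exceeds $2Kn-e_K$ whenever the latter is positive.

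(b) For $n\ge6$ take $n'=\lceil5n/6\rceil$. By (a),

$$
2d_2(K-1,n')\ge4(K-1)n'-2e_K\ge3Kn-2e_K .
$$

By Lemma 2, the deficit $\Delta(n)=3Kn-d_3(K,n)$ satisfies $\Delta(n)\le\max\{\Delta(n')+6K,\ 2e_K\}$. After $O(\log n)=O(K)$ steps we reach a length of at most 5, where the deficit is at most $15K$. ∎

Applying (a) to the decoupled model gives, for generic dummies,

$$
\dim L^s_\theta\ge\min\{2^K,\ 2mK-3K(K+1)\}. \tag{2}
$$

This proves Theorem 1(b).

### E On uniqueness with time dummies: Theorem 2

We show that a competing parameter must have nearly the same spans as $\theta$, and then that this forces equality. The use of several groups of observations to separate latent types follows the idea in Allman, Matias and Rhodes (2009). Lemma 5 concerns matrices of low displacement rank, a notion originating with Kailath, Kung and Morf (1979).

**Lemma 4.** *At any $n$ distinct nonzero points $\xi_i$, the values of a chain of length at least $2n$ range over a Zariski dense subset of $\mathbb C^n$.*

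*Proof.* Put two periods with dummies $b$ and $\varepsilon$ in front of a generic chain, where $1+b\xi_i=\varepsilon/\tau$. Let $\varepsilon\to0$. By (1), the value at $\xi_i$ changes in the limit by $-\tau(g-1)\xi_i\prod_t\lambda_t(\xi_i)$, with the product over the old periods. The other values do not change. Since $\tau\ne0$ is arbitrary, each pair of periods frees one more coordinate. ∎

**Lemma 5.** *Attach a point $X(x)\in\mathbb C^2$ to each row $x$ of a matrix $\Phi$, and a point $X'(x')\in\mathbb C^2$ to each column $x'$. Suppose the matrices with entries $(X_i(x)-X_i'(x'))\Phi_{xx'}$, $i=1,2$, have rank at most $c$. Then there are a nonzero polynomial $G$ of degree at most $2c$ and a matrix $S$ of rank $O(c^3)$ such that $\Phi_{xx'}=S_{xx'}$ whenever $G(X(x))\ne0$ and $X(x)\ne X'(x')$.*

*Proof.* Factor the entries of the two matrices as $\alpha(x)\beta_i(x')$, with a common row vector $\alpha(x)\in\mathbb C^{2c}$. For $Y=(Y_1,Y_2)$, let $M(Y)$ have the columns

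$$
(Y_2-X'_2(x'))\beta_1(x')-(Y_1-X'_1(x'))\beta_2(x').
$$

Then $\alpha(x)M(X(x))=0$. Let $G$ be a nonzero minor of $M(Y)$ of maximal size, with $G=1$ if $M=0$. Cramer's rule gives at most $2c$ polynomial row vectors $w_j(Y)$, of degree at most $2c$, which satisfy $w_jM\equiv0$ and span the left kernel wherever $G\ne0$.

The two linear factors in a column are coprime. Hence

$$
w_j(Y)\beta_i(x')=(Y_i-X'_i(x'))S_j(Y;x'),\qquad i=1,2,
$$

for polynomials $S_j$ of degree less than $2c$ in $Y$. Where $G(X(x))\ne0$, write $\alpha(x)=\sum_j\kappa_j(x)w_j(X(x))$ and set $S_{xx'}=\sum_j\kappa_j(x)S_j(X(x);x')$. Set the other rows of $S$ to zero. The required equality follows, and expanding the $S_j$ in monomials bounds the rank. ∎

**Reduction.** Let $K=K_m+4$. Since $m\ge2^{K-6}/K$, the spacing $m$ eventually exceeds every fixed power of $K$. All implied constants below are absolute.

Take positive $\theta$ and weights $w_{si}$ that are jointly algebraically independent over $\mathbb Q$, and put $P^s=\sum_{i=1}^{2T}w_{si}f^s(i;\theta)$. We shall prove:

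$(*)$ If $\theta'\in(\mathbb C\setminus\{0\})^T$ and $P^s\in L^s_{\theta'}$ for both $s$, then $\theta'=\theta$.

This implies the theorem. Rescale each $P^s$ to sum to one, which does not affect $(*)$. Every automorphism of $\mathbb C$ fixing $P$ then fixes $\theta$, so $\theta=\Psi(P)$ for a rational map $\Psi$ over $\mathbb Q$. This equation and $(*)$ define a constructible set of $(\theta,w)$ over $\mathbb Q$. It contains a generic point, and hence a nonempty Zariski open set.

By Lemma 1(a), for almost every $\theta$ both statements therefore hold off the zero set of a polynomial in $P$ that does not vanish for all $(\mu_0,\mu_1)$. Since $P$ is continuous and affine in $(\mu_0,\mu_1)$, this polynomial is nonzero on an open dense set.

In the proof of $(*)$, primes denote objects evaluated at $\theta'$.

**Step 1: the spans nearly agree.** By Lemma 3(b), $P^0$ has transcendence degree at least $3T-O(K^2)$ over $\mathbb Q$. The pair $(\theta',P^0)$ has transcendence degree at most $T+2T$. So $\theta'$ has transcendence degree $O(K^2)$ over $\mathbb Q(P^0)$.

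The vector $P^1$ has transcendence degree $\dim L^1_\theta$ over $\mathbb Q(\theta,P^0)$, and adjoining $\theta'$ lowers this by $O(K^2)$ at most. But $P^1$ lies in $L^1_\theta\cap L^1_{\theta'}$, which is defined over $\mathbb Q(\theta,\theta')$. The same argument applies with the initial states interchanged. Thus

$$
\dim(L^s_\theta+L^s_{\theta'})-\dim L^s_{\theta'}=O(K^2),\qquad s=0,1. \tag{3}
$$

**Step 2: test points.** Fix $s,j\in\{0,1\}$. The entries of $f^s$ with $z_4=j$ form a tensor $u\otimes h$. Here $u$ has eight entries, indexed by $(z_1,z_2,z_3)$, and $h$ is the distribution of $(z_5,\dots,z_K)$ given $z_4=j$ and $x$. Both $u$ and $u'$ are proportional to vectors of coprime polynomials of degree less than $8m$.

Choose linear forms $l_0,\dots,l_3$ on $\mathbb C^8$ with coefficients algebraically independent over $\mathbb Q(\theta,\theta')$. Put $X=(l_1u/l_3u,\ l_2u/l_3u)$ and $n=K^7$. We claim that the hyperplane $l_0=0$ meets the projective curve $u$ in more than $4m$ distinct points, and that $l_0u$ has a set $\Gamma$ of $n$ roots with two properties:

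- (i) A nonzero polynomial of degree $D\le n$ vanishes at fewer than $\binom{D+2}{2}$ of the points $X(x)$, $x\in\Gamma$.
- (ii) The vectors $h(x)$, $x\in\Gamma$, are independent, even when restricted to the cells with prescribed values of up to three waves.

In the decoupled model, choose the forms so that

$$
l_0u/l_3u=(p_1-\alpha)(p_2-\alpha)(p_3-\alpha),\qquad X=(p_2,p_3).
$$

For generic chains and $\alpha$, there are $6m-9$ simple roots. Their images are distinct, by Lemma 4 applied to pairs of roots. Take $\Gamma$ among the roots of $p_1-\alpha$. By Lemma 4, the values $p_k(x)$ for $k\ge2$ and $x\in\Gamma$ are generic. This gives (i), and also (ii) because $n\le2^{K-7}$.

Simple roots persist under perturbation, so the claim holds on an open set of dummies and forms. It is a constructible condition over $\mathbb Q(g)$, and therefore holds at our generic point.

The genericity of $l_0$ also makes every point of $\Gamma$ transcendental over $\mathbb Q(\theta,\theta')$. A rational identity over that field which holds at one point of $\Gamma$ thus holds identically.

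**Step 3: a matrix linking the two curves.** Put $d=2m(K-4)<2^{K-4}$. By (2), $\dim\langle h\rangle\ge d-O(K^2)$. Projecting (3) onto one value of $(z_1,\dots,z_4)$ gives the same bound for $h'$.

Clear denominators, so that the entries of $h'$ span a subspace of codimension $O(K^2)$ in the polynomials of degree less than $d$. Take $u'$ to be coprime polynomials of maximal degree $e<8m\le d$. By Bertini's theorem, $l_0u'$ has a set $\Gamma'$ of $e$ simple roots.

Let $H$ and $H'$ have the rows $h(x)$, $x\in\Gamma$, and $h'(x')$, $x'\in\Gamma'$. Since $e\le d$, the left kernel of $H'$ has dimension $O(K^2)$.

By (3), for $\beta$ in a subspace of $\mathbb C^\Gamma$ of codimension $O(K^2)$,

$$
\sum_{x\in\Gamma}\beta_x\frac{u(x)\otimes h(x)}{l_3u(x)}=\Lambda_\beta(u'\otimes h'). \tag{4}
$$

Here $\Lambda_\beta$ is a linear functional on polynomials of degree less than $d+e$, applied entrywise and chosen linearly in $\beta$.

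Applying $l_0$ to (4) shows that $\Lambda_\beta$ annihilates the entries of $(l_0u')h'$. After $O(K^2)$ further linear conditions on $\beta$, it annihilates all multiples of $l_0u'$ of degree less than $d+e$. It is then a combination of evaluations on $\Gamma'$. Write its coefficients as $(\beta\Phi)_{x'}/l_3u'(x')$, extending the linear map $\Phi$ arbitrarily to $\mathbb C^\Gamma$.

Let $D_i=\operatorname{diag}X_i(x)$ and $D'_i=\operatorname{diag}X'_i(x')$. Applying $l_3,l_1,l_2$ to (4) shows that $H-\Phi H'$ and $D_iH-\Phi D_i'H'$ have rank $O(K^2)$. So does $(D_i\Phi-\Phi D_i')H'$, and hence so does $D_i\Phi-\Phi D_i'$.

**Step 4: the curves coincide.** Apply Lemma 5 with $c=O(K^2)$. By (i), $G(X(x))=0$ on only $O(K^4)$ rows, which we delete. The matrix

$$
H-(\Phi-S)H' \tag{5}
$$

has rank $O(K^6)$, whereas $H$ has rank $K^7-O(K^4)$. Hence $\Phi-S\ne0$.

A nonzero entry of $\Phi-S$ requires $X(x)=X'(x')$. Since $l_1,l_2,l_3$ are generic, this means $u(x)\propto u'(x')$. As $x$ is transcendental, the two projective curves coincide. Their degree exceeds $4m$, and both parametrizations have degree below $8m$, so both are birational. Thus $u\propto u'\circ\sigma$ for a unique Möbius map $\sigma$, defined over $\mathbb Q(\theta,\theta')$.

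Each $x\in\Gamma$ matches only $x'=\sigma(x)$. The rows of (5) are therefore $h(x)-\kappa_xh'(\sigma x)$ for some scalars $\kappa_x$.

Fix $k\ge5$ and the values of the waves adjacent to $z_k$. Let $h_0$ and $h_1$ be the corresponding subvectors of $h$ with $z_k=0$ and $z_k=1$. By the Markov property, $h_1=r\,h_0$ for a scalar rational function $r$, and likewise $h'_1=r'h'_0$. With primed functions evaluated at $\sigma x$,

$$
(h_1-\kappa_xh_1')-r'(h_0-\kappa_xh_0')=(r-r')h_0 .
$$

The left sides form a matrix of rank $O(K^6)$. By (ii), $r(x)=r'(\sigma x)$ at some point of $\Gamma$, and hence identically. These ratios determine $h$ up to scale. Restoring the normalization of $h'$, we obtain $h=h'\circ\sigma$. In particular, $Q_K=Q_K'\circ\sigma$.

**Step 5: the parameters coincide.** By (1), the zeros of $\det Q_K$ and of $\det Q_K'$ are $0$ and $\infty$. Moreover, $Q_K(0,1)$ and $Q_K'(0,1)$ equal 0 at $0$ and 1 at $\infty$. Hence $\sigma$ is a scaling. Comparing slopes at zero gives $\sigma(x)=(a_T/a'_T)x$, which does not depend on $s$ or $j$. Absorb it into the primed dummies.

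For each $s$ we now have $f^s_z=\chi_jf'^s_z$ on the cells with $z_4=j$, for scalar rational functions $\chi_0,\chi_1$. Suppose $\chi_0\ne\chi_1$. A linear form annihilating both $f^s$ and $f'^s$ must then annihilate the parts with $z_4=0$ and $z_4=1$ separately. This gives

$$
\dim(L^s_\theta+L^s_{\theta'})\ge2d-O(K^2)=4m(K-4)-O(K^2),
$$

contradicting (3) and Lemma 1(a). So $\chi_0=\chi_1$, and both equal one because probabilities sum to one. Hence $Q_k=Q'_k$ for all $k$.

Finally, let $Q$ be a product of consecutive one-period transition matrices ending at period $t$. Then $Q(0,1)\sim a_tx$ as $x\to0$, and $Q(1,0)\sim1/(ga_tx)$ as $x\to\infty$. So $Q$ determines $a_t$ and $g$. Its last factor is invertible, so we can cancel it and repeat. Thus $g'=g$, and the original dummies agree up to a common factor. That factor is one because $a_1=a_1'=1$. ∎

### F Model without time effects: Theorem 4

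Write $p=Q_k(0,1)$ and $r=Q_k(1,0)$, which no longer depend on $k$. Let $\Pi_n$ be the polynomials in $(p,r)$ of degree at most $n$. As polynomials, the entries of $f^0$ span $V^0_K=\mathbb R+p\,\Pi_{K-1}$, and those of $f^1$ span $V^1_K=\mathbb R+r\,\Pi_{K-1}$. This follows by induction from $V^0_{K+1}=(1-p)V^0_K+pV^1_K$ and its mirror image. (Compare the rank count in Browning and Carro, 2014.)

Put $\delta=g-1$ and $\lambda=\delta x/\{(1+x)(1+gx)\}$. Then

$$
(p,r)=\Big(\frac{x}{1+x},\ \frac1{1+gx}\Big)(1+\lambda+\dots+\lambda^{m-1}),\qquad \ell:=1-p-r=\lambda^m .
$$

(a) The function $p/r=x(1+gx)/(1+x)$ has degree two. At its zeros $0$ and $-1/g$, the function $\ell$ takes the different values $0$ and $\infty$. Hence $x\mapsto(p,r)$ is birational onto its image. A generic linear form in $(p,r)$ has poles of order $m$ at $-1$ and $-1/g$, and no others. The image is therefore an irreducible curve of degree $2m$.

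Let $K\le2m$, and suppose $c+pG\in V^0_K$ vanishes on the curve. Setting $x=0$ gives $c=0$. Then $G=0$, because $\deg G<2m$. The case $s=1$ is the same with $x\to\infty$. Every linear form vanishing on $L^s_\gamma$ thus vanishes on $L^s_{\gamma'}$ for all $\gamma'$, and Lemma 1(b) applies.

(b) Let $K=2m+1$, and suppose $\gamma'\ne\gamma$ is observationally equivalent to $\gamma$. Any element of $V^0_K$ that vanishes on the curve of $\gamma'$ must then have zero mean under the true model. Since $p\ell$ has constant sign, $\gamma'\ne0$.

Put $w=(p+r)^2/(pr)\ge4$, $v=1+w/(2\delta)$ and $v'=1+w/(2\delta')$. Because $\delta,\delta'>-1$, both $v$ and $v'$ exceed one in absolute value, and they have the signs of $\gamma$ and $\gamma'$.

On the true curve, $v=(\lambda+\lambda^{-1})/2$. The Chebyshev polynomial $\mathcal T_m$ therefore satisfies $\mathcal T_m(v)-1=(p+r)^2/(2\ell)$ there. Since $\mathcal T_m(1)=1$,

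$$
J=(pr)^m\Big[1-\frac{2\ell\,\{\mathcal T_m(v')-1\}}{(p+r)^2}\Big]
$$

belongs to $\Pi_{2m}$. It vanishes on the curve of $\gamma'$. On the true curve,

$$
J=(pr)^m\,\frac{\mathcal T_m(v)-\mathcal T_m(v')}{\mathcal T_m(v)-1}.
$$

If $m$ is odd or $\gamma\gamma'>0$, this has no zero for $x>0$, and so has constant sign. Then $pJ\in V_K^0$ has nonzero mean, a contradiction.

(c) It remains to treat even $m$ and $\gamma\gamma'<0$. Up to a constant sign, $J$ then has the sign of $v+v'=2+w(1/\delta+1/\delta')/2$. If this never vanishes on the true curve, the argument in (b) applies.

Otherwise it vanishes at a single value $\lambda_0$ of $\lambda$, because $w$ is strictly monotone in $\lambda$ along the true curve. So is $\ell$. Hence $p(\ell-\lambda_0^m)J\in V^0_{2m+2}$ has constant sign, except at the at most two values of $x$ where $\lambda=\lambda_0$. Its mean is nonzero if $\mu_0$ has three or more support points, again a contradiction. ∎
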